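# Speed–Accuracy Limits of Smooth Time-Invariant Optimal Consensus without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-integrator agents must meet at the constrained minimizer of a sum of private convex costs, each sensing only a weighted sum of relative positions. To leave a residual error $\varepsilon$, the protocol of Adibzadeh, Zamani, Suratgar and Menhaj needs a ratio $\kappa$ of bandwidth to convergence rate of order $1/\varepsilon$. We determine how far this can be improved by anonymous time-invariant laws that have arbitrary finite memory, need no initialization, and know the graph only through a normalized spectral gap $\nu$. For continuously differentiable laws and scalar quadratic costs of unit curvature, we find the optimal error in closed form. Its logarithm is asymptotic to $-3\sqrt3\,\kappa\operatorname{artanh}\sqrt\nu$. An explicit protocol based on local minimization converges globally with $\kappa=O(\ln(1/\varepsilon))$ for smooth strongly convex costs and smooth convex constraints with linearly independent active gradients. Nearly parallel constraints change the answer. For two agents with one half-plane each, a rotation-invariant law that is smooth at equilibrium and keeps its rate and bandwidth at all angles up to $\pi/2$ needs $\kappa$ of order $\varepsilon^{-1/2}$.

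## 1 Introduction

In optimal consensus, networked agents seek a common point that minimizes the sum of their private costs. Smooth time-invariant algorithms reach this point exactly by paying one of three prices. Those of [2, 3] transmit multipliers in addition to positions. Those of [4, 5] use positions alone, but preserve a network-wide sum that must be initialized correctly and never disturbed. That of [6] transmits one variable and tolerates any initialization, but the transmitted variable grows without bound, so it cannot be the position of a robot that comes to rest.

Adibzadeh et al. [1] pay none of these prices. They add a consensus term of gain $\beta$ to local primal-dual dynamics of gain $\alpha$, and thereby handle inequality constraints from relative positions alone. For finite gains the agreement is approximate. Their Proposition 1 bounds the disagreement by a multiple of $\alpha/\beta$, and their Remark 2 notes that reducing it costs either control effort or speed. The same bias is known for unconstrained gradient dynamics [7, 8], and [9] rules out exact linear convergence for a class of memoryless iterations. The penalty method of [10] reaches accuracy $\varepsilon$ in $O(\ln^2(1/\varepsilon))$ rounds, but follows a time-varying schedule shared by all agents. For time-invariant laws with the information pattern of [1], we know of no earlier trade-off better than a power law, and of no quantitative lower bound that allows arbitrary memory.

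This paper gives both. We measure cost by the *stiffness* $\kappa$, the ratio of a bound on the closed-loop poles to the convergence rate. The results are as follows.

i) For strongly convex problems whose active constraint gradients are independent, a cascade of lag filters lowers the stiffness from order $1/\varepsilon$ to order $\ln(1/\varepsilon)$. Convergence is global (Theorem 1). Unlike [1], each agent solves a local minimization problem.

ii) For scalar quadratic costs, we find the exact optimum over all anonymous, continuously differentiable, time-invariant laws (Theorem 2). With $n\ge4$ states per agent, $\nu\le1/2$ and $\kappa\sqrt\nu\ge80$, the best value of $\ln(1/\varepsilon)$ is of order $n\ln(1+\kappa\sqrt\nu/n)$ (Corollary 1).

iii) For translation-invariant laws, the logarithmic barrier persists when only an absolute error is prescribed (Proposition 1).

iv) For rotation-invariant laws that are smooth at equilibrium, two half-plane constraints at an unknown angle force stiffness of order $\varepsilon^{-1/2}$, even on a known two-agent network (Theorem 3).

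The lower bounds descend from the conformal-mapping solution of the gain margin problem [11]. That theory has been used to bound the rates of exact consensus and optimization algorithms [12–14], and the normalization by bounded poles appears in [15]. Omitted-value arguments are also classical in simultaneous stabilization [16]. Here the common motion of the agents is invisible to their sensors, which makes a certain function pole-free and turns a bound on the rate into a bound on the error. The core of our protocol is heavy-ball dynamics [17] on the dual problem, in the spirit of [18]. Lag compensation goes back to [19].

Section 2 defines the protocols and the performance measure. Section 3 contains the results and their proofs. Section 4 evaluates the bounds on an example, and Section 5 concludes.

## 2 Problem Formulation

There are $N\ge2$ agents with positions $x_i\in\mathbb R^m$, and each controls its velocity. They seek the solution $x^*$ of

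$$\min_x\ \sum_{i=1}^N f_i(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,N. \tag{1}$$

Agent $i$ knows $(f_i,g_i)$ and its own position. As in [1], it learns about the others only through

$$h_i=\sum_j a_{ij}(x_j-x_i).$$

Symbols without the agent index denote stacked vectors, so $h=-\mathcal Lx$, where the Laplacian $\mathcal L$ acts blockwise. We write $\mathbf x^*=(x^*,\dots,x^*)$. A vector $v$ is *zero-sum* if $\sum_iv_i=0$, and $\Pi$ is the orthogonal projection onto such vectors. Negative powers of $\mathcal L$ are taken on this subspace and extended by zero.

*Assumption 1.* The weighted graph is undirected and connected, and the nonzero eigenvalues of $\mathcal L$ lie in $[\nu,1]$ for a known $\nu\in(0,1)$.

*Assumption 2.* Each $f_i$ is 1-strongly convex, each $g_i$ is convex, and their gradients are $\ell$-Lipschitz. Problem (1) has KKT multipliers $\lambda_i^*\in[0,\Lambda]$ for a known $\Lambda$.

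The constants 1 in both assumptions are normalizations. We put $v_i^*=\nabla f_i(x^*)+\lambda_i^*\nabla g_i(x^*)$. The vector $v^*$ is zero-sum. Its norm measures the conflict among the agents, as the constant $\omega_0$ does in [1].

A *protocol* assigns to each local datum $(f_i,g_i)$ a time-invariant law

$$\dot\xi_i=\Phi_{f_i,g_i}(\xi_i,h_i),\qquad x_i=C\xi_i,\qquad \xi_i\in\mathbb R^n, \tag{2}$$

where $C$ selects the first $m$ coordinates. The law may be nonlinear and may depend on design constants such as $\nu$. It does not depend on the index $i$, and it has no other knowledge of the graph.

For $0<\rho<K$, a closed loop is *$(\rho,K)$-stable* if it has exactly one equilibrium and the eigenvalues of its Jacobian there lie in

$$\Sigma=\{s\in\mathbb C:\ \operatorname{Re}s\le-\rho,\ |s|\le K\}.$$

The stiffness is $\kappa=K/\rho$, which is unchanged by rescaling time. A smooth closed loop is $(\rho,K)$-stable if it is globally exponentially stable with rate $\rho$ and is $K$-Lipschitz in some norm. Hats denote equilibrium values.

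The test family $\mathcal Q$ consists of the problems with $m=1$, $f_i(x)=\frac12(x-c_i)^2$ and $g_i\equiv-1$, on all graphs that satisfy Assumption 1. A protocol is *smooth on $\mathcal Q$* if its law $\Phi(\xi_i,h_i,c_i)$ is $C^1$. It has *relative error* $\varepsilon$ if throughout $\mathcal Q$

$$\|\hat x-\mathbf x^*\|\le\varepsilon\|v^*\|=\varepsilon\|c-\mathbf x^*\|. \tag{3}$$

Once its multipliers have vanished, the protocol of [1] on $\mathcal Q$ is $\dot x=-\alpha(x-c)-\beta\mathcal Lx$. Hence $\rho=\alpha$, $K=\alpha+\beta$, and its relative error is

$$\varepsilon=\frac1{1+(\kappa-1)\nu}. \tag{4}$$

The lower bounds use the geometry of the simply connected domain $\Omega=(\mathbb C\cup\{\infty\})\setminus\Sigma$. With $\theta=\arcsin(1/\kappa)$, define

$$H=\tan\frac{\pi^2}{3\pi+2\theta}\,\cot\frac{2\pi\theta}{3\pi+2\theta}. \tag{5}$$

**Lemma 1.** *We have $1<H\le4\kappa$, and $H/\kappa\to3\sqrt3/2$ as $\kappa\to\infty$. There is a conformal map $Z$ from $\Omega$ onto the right half-plane, real on the real axis, with $Z(\infty)=1$ and $Z(0)=H$. Every nonnegative harmonic function $U$ on $\Omega$ satisfies*

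$$H^{-1}U(\infty)\le U(0)\le H\,U(\infty),\qquad U(\sigma)\le4(1+K/\sigma)\,U(\infty)\quad(\sigma>0).$$

*Proof.* Let $s_\pm=-\rho\pm \mathrm i\sqrt{K^2-\rho^2}$. The map $(s_+-s)/(s-s_-)$ sends $\Omega$ onto the sector $0<\arg z<\Theta$, where $\Theta=3\pi/2+\theta$. It sends real points to the unit circle, $0$ to $e^{2\mathrm i\theta}$, and $\infty$ to $e^{\mathrm i\pi}$. Follow it by $z^{\pi/\Theta}$ and then by $-\mathrm i(1+z)/(1-z)$, which takes $e^{\mathrm ia}$ to $\cot(a/2)$. Dividing by the value at $\infty$ gives $Z$, and $H>1$ because $2\theta<\pi$.

The two factors in (5) are at most $\sqrt3$ and $2/\theta\le2\kappa$, and the limit follows by letting $\theta\to0$. The bounds on $U(0)$ are Harnack's inequality for the points $1$ and $H$ of the half-plane. For the last bound, apply the same result to $U(\cdot+\sigma)$ with $(\rho,K)$ replaced by $(\sigma,K+\sigma)$. ∎

## 3 Main Results

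Let $F_i=f_i+\Lambda\max(g_i,0)$, and let

$$X_i(v_i)=\arg\min_x\,\{F_i(x)-v_i^\top x\}$$

be the response of agent $i$ to a force $v_i$. The stacked map $X$ is the gradient of the convex function $D(v)=\sum_iF_i^*(v_i)$, where $F_i^*$ is the convex conjugate. It satisfies $X(v^*)=\mathbf x^*$, and strong convexity gives

$$(v-v')^\top\big(X(v)-X(v')\big)\ge\|X(v)-X(v')\|^2. \tag{6}$$

In particular, $X$ is 1-Lipschitz. Our protocol has $k$ lag sections and $(k+3)m$ states per agent:

$$\begin{aligned}
\dot x_i&=X_i(v_i)-x_i,\\
\dot y_i&=-ry_i+(1-r)h_i,\qquad z_{i0}=y_i+h_i,\\
\dot z_{ij}&=-rz_{ij}+\tau(z_{i0}+\dots+z_{i,j-1}),\qquad j=1,\dots,k,\\
\dot v_i&=-\omega v_i+z_{i0}+\dots+z_{ik}.
\end{aligned} \tag{7}$$

Every state leaks, so initial conditions are forgotten. The sections multiply the static gain by $(1+\tau/r)^k$, while their effect on stability is only of size $k\tau$. To absorb this effect we need a growth condition.

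**Lemma 2.** *Let Assumption 2 hold, and let the gradients $\nabla g_i(x^*)$ of the active constraints be linearly independent. Then there are $\gamma\in(0,1]$ and $d_0>0$ such that*

$$(v-v')^\top\big(X(v)-X(v')\big)\ge\gamma\|v-v'\|^2 \tag{8}$$

*for all zero-sum $v,v'$ with $\|X(v')-\mathbf x^*\|\le d_0$. Without constraints, one may take $\gamma=1/\ell$ and $d_0=\infty$.*

*Proof.* The last claim is cocoercivity of $\nabla f_i$. In general, let $I$ be the active set. Choose $d_0$ so that the vectors $\nabla g_i(x_i')$, $i\in I$, are uniformly linearly independent for $\|x'-\mathbf x^*\|\le d_0$, and so that $g_i<0$ within distance $2d_0$ of $x^*$ for $i\notin I$.

Put $x=X(v)$ and $x'=X(v')$. Then $v_i=\nabla f_i(x_i)+\lambda_i\nabla g_i(x_i)$ for some $\lambda_i\in[0,\Lambda]$ that vanishes if $g_i(x_i)<0$, and likewise for $v'_i$. Therefore

$$\|v_i-v_i'-(\lambda_i-\lambda_i')\nabla g_i(x_i')\|\le\ell(1+\Lambda)\|x_i-x_i'\|.$$

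For $i\notin I$ we have $\lambda_i'=0$ and $\lambda_i\le\Lambda\|x_i-x_i'\|/d_0$. Since $v-v'$ is zero-sum, summing over $i$ bounds the norm of $\sum_{i\in I}(\lambda_i-\lambda_i')\nabla g_i(x_i')$ by a constant times $\|x-x'\|$. By independence, each $|\lambda_i-\lambda_i'|$ has a bound of this form, and hence so does $\|v-v'\|$. Now (6) gives (8). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, put $r=2\rho>0$, and consider either of the following cases.*

*(a) The active gradients are independent, and $\gamma,d_0$ are as in Lemma 2. The parameters satisfy $k\ge1$, $\omega=\sqrt{\gamma\nu}$, $\tau=\omega/(10k)$, $\rho\le\omega/20$ and $\varepsilon\|v^*\|\le d_0$, where*

$$\varepsilon=\Big(1+\frac{\omega}{20k\rho}\Big)^{-k}. \tag{9}$$

*(b) No independence is assumed, $k=0$, and $\omega=r\le1$.*

*Then the closed loop (7) is 4-Lipschitz in a suitable norm and has one equilibrium, which is globally exponentially stable with rate $\rho$. The error $\|\hat x-\mathbf x^*\|$ is at most $\varepsilon\|v^*\|$ in case (a), and at most $\rho\|v^*\|/\sqrt\nu$ in case (b).*

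*Proof.* Write $z_j$ for the stacked vector $(z_{ij})_i$, and put $\eta=k\tau\le1/10$. In the norm $\|x\|+\|y\|+\|v\|+\sum_{j\ge1}\|z_j\|$, the Lipschitz constant of (7) is at most $3+\eta$. Since $\dot h+h=-\mathcal LX(v)$, we have

$$\dot z_0=-rz_0-\mathcal LX(v). \tag{10}$$

*The equilibrium.* The equilibrium equations reduce to

$$\hat x=X(\hat v),\qquad \delta\hat v=-\mathcal L\hat x,\qquad \delta=\omega r(1+\tau/r)^{-k}. \tag{11}$$

They say that $\hat x$ minimizes the strongly convex function $\sum_iF_i(x_i)+x^\top\mathcal Lx/(2\delta)$, so they have exactly one solution. Both $\hat v$ and $v^*$ are zero-sum, and therefore

$$(\hat v-v^*)^\top(\hat x-\mathbf x^*)=-\delta(\hat v-v^*)^\top\mathcal L^{-1}\hat v\le\frac\delta\nu\min\Big\{\frac{\|v^*\|^2}4,\ \|\hat v-v^*\|\,\|v^*\|\Big\}.$$

In case (b), $\delta=4\rho^2$ and (6) gives the error bound. In case (a), (8) with $v'=v^*$ gives

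$$\|\hat x-\mathbf x^*\|\le\|\hat v-v^*\|\le\delta\|v^*\|/\omega^2\le\varepsilon\|v^*\|\le d_0.$$

Hence (8) also holds with $v'=\hat v$.

*The network averages.* By (10), the averages of $z_0,\dots,z_k,v$ obey an unforced linear cascade. If $\dot a=-r'a+e$ with $r'\ge2\rho$, then

$$\int_0^\infty e^{\rho t}\|a\|\,dt\le\rho^{-1}\Big(\|a(0)\|+\int_0^\infty e^{\rho t}\|e(t)\|\,dt\Big).$$

Let $\Delta_0$ be the initial distance from equilibrium. Applying this inequality section by section gives

$$\int_0^\infty e^{\rho t}\|v-\Pi v\|\,dt\le2\rho^{-2}(1+\tau/\rho)^k\Delta_0. \tag{12}$$

*The zero-sum part.* Define

$$u=\mathcal L^{-1/2}(v-\hat v),\qquad q_j=\mathcal L^{-1/2}(z_j-\hat z_j),\qquad p_j=q_0+\dots+q_j,\qquad p=p_k,$$

and let $\Psi(u)=D(\hat v+\mathcal L^{1/2}u)-D(\hat v)-\hat x^\top\mathcal L^{1/2}u$. This function is convex and satisfies $0\le\Psi(u)\le\|u\|^2/2$. Equations (7) and (10) give

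$$\dot u=-\omega u+p,\qquad \dot p=-rp-\nabla\Psi(u)+d+b,\qquad \dot q_j=-rq_j+\tau p_{j-1}\quad(j\ge1),$$

where $d=\tau\sum_{j<k}p_j$ and $b=\mathcal L^{1/2}(X(\Pi v)-X(v))$. Note that $\|b\|\le\|v-\Pi v\|$. Put $\Gamma=u^\top\nabla\Psi(u)$, so that $\Gamma\ge\Psi(u)$ by convexity.

In case (b), $d=0$, and $V=\Psi(u)+\frac12\|p\|^2$ satisfies

$$\dot V\le-rV+3\sqrt V\,\|b\|. \tag{13}$$

We now obtain (13) in case (a). By (8), $\Gamma\ge\omega^2\|u\|^2$, and integration along rays gives $\Psi(u)\ge\omega^2\|u\|^2/2$. Let $V=V_0+V_1$, where

$$V_0=\Psi(u)+\tfrac12\|p\|^2-\tfrac\omega2u^\top p,\qquad V_1=\sum_{j=1}^kj\|q_j\|^2.$$

Then $\frac14(\omega^2\|u\|^2+\|p\|^2)\le V_0\le\frac54\Gamma+\frac34\|p\|^2$. Since $2q_j^\top p_{j-1}\le\|p_j\|^2-\|p_{j-1}\|^2$, summation by parts and the Cauchy–Schwarz inequality give

$$\dot V_1\le-2rV_1+\eta\|p\|^2-\tau\sum_{j<k}\|p_j\|^2\le-2rV_1+\eta\|p\|^2-\|d\|^2/\eta.$$

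Direct differentiation gives

$$\dot V_0=-\tfrac\omega2\Gamma-\big(\tfrac\omega2+r\big)\|p\|^2+\tfrac{\omega+r}2\,\omega u^\top p+\big(p-\tfrac\omega2u\big)^\top(d+b).$$

By Young's inequality,

$$\tfrac{\omega+r}2\,\omega u^\top p\le\big(\tfrac\omega4+\tfrac r{16}\big)\Gamma+\big(\tfrac\omega4+r\big)\|p\|^2,\qquad \big(p-\tfrac\omega2u\big)^\top d\le\tfrac{\|d\|^2}\eta+\tfrac\eta2\|p\|^2+\tfrac\eta8\Gamma.$$

Adding these bounds and using $\|p-\frac\omega2u\|\le3\sqrt V$, we obtain

$$\dot V\le-\big(\tfrac\omega4-\tfrac r{16}-\tfrac\eta8\big)\Gamma-\big(\tfrac\omega4-\tfrac{3\eta}2\big)\|p\|^2-2rV_1+3\sqrt V\,\|b\|.$$

Because $r\le\eta=\omega/10$, the two coefficients in parentheses are at least $5r/4$ and $3r/4$. This proves (13).

In both cases, (12) and (13) bound $\sqrt{V(t)}$ by a constant times $e^{-\rho t}\Delta_0$. A bound of this form follows for $p$ and all $q_j$. It then follows for $u$, $v$ and $x$, because the filters producing them have rates $\omega>\rho$ and $1>\rho$, and finally for $y=z_0+\mathcal Lx$. ∎

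**Remark 1.** In case (a), the choice $\rho=\omega/(20k)$ gives $\varepsilon=2^{-k}$ at stiffness $80k/\omega$. The overshoot can be large, but it does not cancel the improvement. The factor $(1+\tau/\rho)^k$ in (12) is at most $\varepsilon^{-2}$, and all other constants in the proof are polynomial in $k$ and $1/\rho$. For a fixed problem and initial distance, the agents therefore settle within $O(\varepsilon)$ of $x^*$ in time $O(\ln^2(1/\varepsilon))$.

The next theorem gives the best error that any smooth protocol can achieve on $\mathcal Q$. From now on, $w=\operatorname{artanh}\sqrt\nu$, so that $\cosh^2w=1/(1-\nu)$.

**Theorem 2.** *Among protocols (2) that are smooth and $(\rho,K)$-stable on $\mathcal Q$, the infimum of the relative error is*

$$\varepsilon^*=\frac{\cosh^2w}{\cosh^2(Hw)}. \tag{14}$$

*Linear protocols approach this value. If such a protocol has $n$ states per agent and relative error $\varepsilon$, then also*

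$$\ln(1/\varepsilon)\le n\ln(1+w\kappa/n)+8n+8w. \tag{15}$$

*Proof.* *The lower bound.* Join two agents by an edge of weight $\mu/2$, where $\mu\in[\nu,1]$, and take $c=0$. By uniqueness and symmetry, the agents have the same equilibrium state. Thus $h=0$, and this state is the equilibrium for every $\mu$.

Let $A,B,G$ be the derivatives of $\Phi$ there with respect to $\xi_i,h_i,c_i$. In sum and difference coordinates, the Jacobian has diagonal blocks $A$ and $A-\mu BC$. Hence

$$\chi_\mu(s)=\det(sI-A+\mu BC)$$

has all its zeros in $\Sigma$ for $\mu\in\{0\}\cup[\nu,1]$. It is affine in $\mu$, because $BC$ has rank at most one. Define

$$E=\frac{\chi_0}{\chi_\nu}=\frac1{1+\nu C(sI-A)^{-1}B}.$$

By the implicit function theorem, the equilibrium is differentiable in $c$ at $0$. For $c=(t,t)$, condition (3) forces $\hat x_i=t$, so $-CA^{-1}G=1$. For $c=(t,-t)$ and $\mu=\nu$, the derivative $\xi'$ of the first agent's state solves $(A-\nu BC)\xi'+G=0$. Thus $C\xi'=E(0)$, and (3) gives $\varepsilon\ge|E(0)|$.

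The function $Y=\cosh^2w/E$ is holomorphic on $\Omega$, because $\chi_0$ has no zeros there. Moreover,

$$\frac{\chi_\mu}{\chi_0}=\frac{\mu(1-\nu)}{\nu}\Big(Y-\frac{\mu-\nu}{\mu(1-\nu)}\Big). \tag{16}$$

As $\mu$ runs through $[\nu,1]$, the last fraction runs through $[0,1]$. Hence $Y$ omits $[0,1]$.

The map $\cosh^2$ is a covering from the right half-plane onto $\mathbb C\setminus[0,1]$. Indeed, $W\mapsto e^{2W}$ covers $\{|z|>1\}$, and $(z+2+z^{-1})/4$ maps this set bijectively onto $\mathbb C\setminus[0,1]$. Since $\Omega$ is simply connected, $Y=\cosh^2W$ for a holomorphic $W$ with $\operatorname{Re}W>0$ and $W(\infty)=w$. Lemma 1 now gives

$$|Y(0)|\le\cosh^2\big(\operatorname{Re}W(0)\big)\le\cosh^2(Hw).$$

Therefore $\varepsilon\ge\varepsilon^*$.

*The memory bound.* For $\sigma>0$, Lemma 1 gives in the same way $|E(\sigma)|\ge e^{-8w(1+K/\sigma)}$. Every $s\in\Sigma$ satisfies $|s|\le|\sigma-s|\le(1+\sigma/\rho)|s|$. Factoring $\chi_0$ and $\chi_\nu$ therefore shows that $|E(\sigma)|\le(1+\sigma/\rho)^n|E(0)|$. The choice $\sigma=wK/n$ proves (15).

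*Sharpness.* Take $\rho<\rho'<K'<K$, and let $Z'$ and $H'$ be given by Lemma 1 for $(\rho',K')$. The function $\cosh^2(wZ')$ is holomorphic near the compact set $\overline\Omega$, and its values on that set stay a positive distance from $[0,1]$.

Fix a real $s_0$ in the interior of $\Sigma$. By Runge's theorem, this function is a uniform limit on $\overline\Omega$ of polynomials in $1/(s-s_0)$. Taking real parts of the coefficients and adjusting the constant term, we obtain a real rational function $Y$ that omits $[0,1]$ on $\Omega$, has $Y(\infty)=\cosh^2w$, and has $Y(0)$ arbitrarily close to $\cosh^2(H'w)$.

Write $(1-\nu)Y=1+\nu T$. Then $T$ is strictly proper, with its only pole at $s_0$. Realize it in observer form as $C(sI-A)^{-1}B$, with $C=e_1^\top$, and use the law

$$\dot\xi_i=A(\xi_i-c_ie_1)+Bh_i.$$

On any admissible graph, the Jacobian splits into blocks $A-\mu BC$ with $\mu\in\{0\}\cup[\nu,1]$. By (16), their eigenvalues lie in $\Sigma$. The equilibrium is $\hat x=(I+T(0)\mathcal L)^{-1}c$ with $T(0)>0$, so the relative error is $\cosh^2w/Y(0)$. Letting $(\rho',K')\to(\rho,K)$ completes the proof. ∎

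**Corollary 1.** *Let $\nu\le1/2$, $n\ge4$ and $S=\kappa\sqrt\nu\ge80$. Let $\varepsilon_n$ be the infimum in Theorem 2 restricted to at most $n$ states per agent. Then $\ln(1/\varepsilon_n)$ lies between two absolute positive multiples of $n\ln(1+S/n)$.*

*Proof.* Here $w\le\frac54\sqrt\nu<1$. If $S\le n$, the upper bound follows from (14), which gives $\ln(1/\varepsilon_n)\le2Hw\le10S$. If $S\ge n$, it follows from (15).

Conversely, (7) is linear on $\mathcal Q$, where $\gamma=1$. Take $k=n-3\ge n/4$ and $\rho=4/\kappa$, and rescale time. Then (9) gives

$$\ln(1/\varepsilon_n)\ge k\ln\Big(1+\frac S{80k}\Big)\ge\frac n{320}\ln\Big(1+\frac Sn\Big).\qquad∎$$

Condition (3) demands accuracy for arbitrarily small conflicts, so a law with a dead zone might seem to escape the barrier. The next result rules this out for translation-invariant laws.

**Proposition 1.** *Let $\dot\xi_i=\Phi(\xi_i-c_ie_1,h_i)$ with $\Phi\in C^1$. Suppose that on all problems in $\mathcal Q$ with $\max_i|c_i|\le1$, the closed loop is $(\rho,K)$-stable and $\max_i|\hat x_i-x^*|\le\varepsilon$. Then $\varepsilon\ge\frac14e^{-6Hw}$.*

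*Proof.* We may assume $\varepsilon<1/4$. Call $(\zeta,b)$ a *rest point with offset* $o=C\zeta+b$ if $\Phi(\zeta,-\nu o)=0$. Define $A$, $B$, $\chi_\mu$ and $E$ at each rest point as before.

*Step 1: balanced collections.* Take $N$ rest points whose offsets sum to zero and whose values $b_i$ lie in an interval of length 2. Make two copies of each, with datum $b_i$ and position $o_i$. Join all $2N$ agents with weight $\nu/(2N)$, and add weight $(\mu-\nu)/2$ within each pair of copies, where $\mu\in[\nu,1]$.

The Laplacian eigenvalues belong to $\{0,\nu,\mu\}$, and $h_i=-\nu o_i$. After a translation, this configuration is therefore the equilibrium of an admissible problem. The differences within pairs give the Jacobian blocks $A_i-\mu B_iC$. Hence each $E_i$ is holomorphic on $\Omega$ and omits the values $\mu/(\mu-\nu)$, $\nu<\mu\le1$, which fill $[\cosh^2w,\infty)$.

By the rank-one determinant formula, the sums within pairs have characteristic polynomial $\bar E\prod_i\chi_{i,\nu}$, where $\bar E=\frac1N\sum_iE_i$. Thus $\bar E$ has no zeros in $\Omega$, and $\bar E(0)>0$ since $\bar E(\infty)=1$.

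The map $4z/(1+z)^2$ sends the unit disc conformally onto $\mathbb C\setminus[1,\infty)$. We can therefore write

$$E_i=\phi_iM_i,\qquad M_i=\frac{4\cosh^2w}{(1+\phi_i)^2},$$

with $\phi_i$ holomorphic, $|\phi_i|<1$ and $\phi_i(\infty)=e^{-2w}$. Then $|M_i|\ge\max(1,|E_i|)$ and $M_i(\infty)=e^{2w}$.

Suppose the collection has at most three distinct rest points, and let $M$ be the product of their functions $M_i$. Then $\ln|M/\bar E|$ is nonnegative and harmonic, with value at most $6w$ at $\infty$. Lemma 1 gives

$$\bar E(0)\ge e^{-6Hw}. \tag{17}$$

*Step 2: a collection with small $\bar E(0)$.* Take two agents with edge weight $\nu/2$ and $c=(t,-t)$, $|t|\le1$. Their unique equilibrium depends continuously on $t$. Translating their midpoint to the origin produces two balanced rest points. The first has $|b-t|\le\varepsilon$ and $|o|\le\varepsilon$, and symmetry gives $o=0$ at $t=0$.

By Step 1, $A-\nu BC$ is invertible along this path. The rest points where it is invertible form a one-dimensional manifold on which $b$ is a local coordinate, so each connected component is a graph over an interval. Along the path we therefore have $o=\psi(b)$ for a $C^1$ function $\psi$, and implicit differentiation gives $\psi'(b)=E(0)$. Moreover, $|\psi|\le\varepsilon$ on $[-1+\varepsilon,1-\varepsilon]$, and $\psi(b_0)=0$ for some $|b_0|\le\varepsilon$.

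The function $\psi(b)-2\varepsilon(b-b_0)$ vanishes at $b_0$, is negative at $1-\varepsilon$, and is positive at $-1+\varepsilon$. Let $b_+$ maximize it on $[b_0,1-\varepsilon]$, and let $b_-$ minimize it on $[-1+\varepsilon,b_0]$. Then

$$\psi(b_-)\le0\le\psi(b_+),\qquad \psi'(b_\pm)\le2\varepsilon.$$

Choose $N-1$ rest points successively from $\{b_-,b_+\}$, keeping the sum of offsets in $[-\psi(b_+),-\psi(b_-)]$. One of the two choices always does so. By the intermediate value theorem, one further point of $[b_-,b_+]$ makes the sum zero. This collection has $\bar E(0)\le2\varepsilon+O(1/N)$. Letting $N\to\infty$ in (17) proves the claim. ∎

It remains to see what happens when the constraints may be nearly dependent. Let $m=2$, and let $R_\varphi$ be rotation by $\varphi$. An agent with datum $(\varphi,t)$ has

$$f(x)=\tfrac12\|x-R_\varphi(te_1+e_2)\|^2,\qquad g(x)=(R_\varphi e_2)^\top x.$$

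In problem $\mathcal P(\varphi,t)$, with $|\varphi|\le\pi/2$, two agents with data $(0,t)$ and $(\varphi,0)$ are joined by an edge of weight $1/2$. Slater's condition holds uniformly. For $\varphi=0$ the solution is $x^*=te_1/2$. For each $\varphi\ne0$ it is $x^*=0$ when $|t|$ is small.

A protocol is *rotation-invariant* if, after a linear change of its state coordinates, an agent with datum $(\varphi,t)$ obeys

$$\dot\zeta=\Phi(\zeta,R_\varphi^\top h,t),\qquad x=R_\varphi C\zeta,$$

with $\Phi$ independent of $\varphi$. Both (7) and the protocol of [1] have this property.

**Theorem 3.** *Consider a rotation-invariant protocol whose law is $C^1$ near the equilibrium of $\mathcal P(0,0)$. Suppose that:*

*(i) it is $(\rho,K)$-stable on $\mathcal P(\varphi,0)$ for all $|\varphi|\le\pi/2$;*

*(ii) for $\varphi\in\{0,\pm\pi/4,\pi/2\}$ and all small $|t|$, every equilibrium on $\mathcal P(\varphi,t)$ satisfies $\|\hat x_1-x^*\|\le\varepsilon|t|$.*

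*Then, for any number of states,*

$$\varepsilon\ge\frac1{4(1+H^2)}\ge\frac1{68\kappa^2}. \tag{18}$$

*Conversely, for $\kappa\ge8$, a time rescaling of (7) with $k=0$ meets these hypotheses with $\varepsilon=256/\kappa^2$.*

*Proof.* On $\mathcal P(0,0)$, uniqueness and (ii) place both agents at the origin with the same state $\zeta$. Since $h=0$, these states form the equilibrium of every $\mathcal P(\varphi,0)$. Let $A,B,G$ be the derivatives of $\Phi$ there. The Jacobian is

$$J_\varphi=\begin{pmatrix}A_1&\frac12BR_\varphi C\\ \frac12BR_\varphi^\top C&A_2\end{pmatrix},\qquad A_1=A_2=A-\tfrac12BC.$$

For arbitrary $A_1,A_2$, put $T_i=\frac12C(sI-A_i)^{-1}B$. These are $2\times2$ matrices, so the Schur complement gives

$$\det(sI-J_\varphi)=\det(sI-A_1)\det(sI-A_2)\big[1-\operatorname{tr}(T_1R_\varphi T_2R_\varphi^\top)+\det T_1\det T_2\big]. \tag{19}$$

Thus the left side is a quadratic form in $(\cos\varphi,\sin\varphi)$ for large $|s|$, and hence, being a polynomial in $s$, for all $s$. When $T_1=T_2$, the mixed term vanishes by cyclicity of the trace. The characteristic polynomial $P_\varphi$ of the Jacobian therefore satisfies

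$$P_\varphi=P_0\cos^2\varphi+P_{\pi/2}\sin^2\varphi. \tag{20}$$

By (i), $Q=P_0/P_{\pi/2}$ is holomorphic on $\Omega$ and omits $(-\infty,0]$. Also $Q(\infty)=1$, and $P_\varphi(0)>0$ by stability. Lemma 1 applied to $\operatorname{Re}\sqrt Q$ gives $Q(0)\ge H^{-2}$.

Let $a(\varphi)$ be the derivative of $e_1^\top\hat x_1$ at $t=0$ along the branch of equilibria given by the implicit function theorem. By the rank-one determinant formula, $(1-a(\varphi))P_\varphi(0)$ is the value of (19) at $s=0$ with $A_1$ replaced by $A_1+Ge_1^\top C$. Hence $q(\varphi)=a(\varphi)P_\varphi(0)$ is also a quadratic form in $(\cos\varphi,\sin\varphi)$, and so

$$q(0)=q(\pi/4)+q(-\pi/4)-q(\pi/2).$$

By (ii), $a(0)\ge\frac12-\varepsilon$, and $|a(\varphi)|\le\varepsilon$ at the other three angles. Together with (20), this yields

$$\big(\tfrac12-\varepsilon\big)P_0(0)\le\varepsilon\big(P_0(0)+2P_{\pi/2}(0)\big).$$

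Thus $\varepsilon\ge Q(0)/(4+4Q(0))$, which proves (18).

For the converse, use Theorem 1(b) with $\Lambda=2$ and $\rho=4/\kappa$. Near $v=0$ and $t=0$, each $X_i$ is an affine map onto the boundary of the agent's half-plane. The law is therefore smooth there, and (i) holds. For small $|t|$, solving (11) with $\delta=4\rho^2$ gives

$$\hat x_1=\frac{2\delta(1+2\delta)}{(1+2\delta)^2-\cos^2\varphi}\,te_1.$$

The error is at most $\delta|t|/2$ at $\varphi=0$, and at most $4\delta|t|$ at the other three angles. Finally, $4\delta=256/\kappa^2$. ∎

**Remark 2.** Without internal states, the trade-off of [1] cannot be improved on $\mathcal Q$. For $n=1$, the proof of Theorem 2 has $\chi_\mu=s+\alpha+\beta\mu$ for some $\alpha\ge\rho$ and $\alpha+\beta\le K$, so $E(0)$ is at least the value (4). Memory reduces this error to the exponentially small value (14). Under the hypotheses of Theorem 3, however, three vector states per agent already give the best possible order.

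## 4 Numerical Example

The simulation in [1] uses a ring of four agents. With edge weights $1/4$, this graph satisfies Assumption 1 with $\nu=1/2$. The table evaluates (4) and (14) for this $\nu$. Its last column is the bound (18) for the two-agent constrained problem. All entries are rounded values of the formulas.

| $\kappa$ | $H$ | Protocol of [1], by (4) | Optimum on $\mathcal Q$, by (14) | Lower bound with half-planes, by (18) |
|---|---|---|---|---|
| 2 | 4.24 | 0.67 | $4.6\times10^{-3}$ | $1.3\times10^{-2}$ |
| 5 | 12.14 | 0.33 | $4.0\times10^{-9}$ | $1.7\times10^{-3}$ |
| 10 | 25.17 | 0.18 | $4.3\times10^{-19}$ | $3.9\times10^{-4}$ |

The optimum (14) places no limit on controller order or overshoot. For an explicit comparison, take the target $\varepsilon=2^{-30}$ on $\mathcal Q$. The protocol of [1] needs stiffness $2^{31}-1\approx2.1\times10^9$. By Remark 1, protocol (7) with $k=30$ meets the target with stiffness below $3400$.

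## 5 Conclusion

For smooth, anonymous, time-invariant agents that sense only a weighted sum of relative positions, the stiffness needed for error $\varepsilon$ on quadratic costs grows like $\ln(1/\varepsilon)$, with the exact law (14). A globally convergent protocol attains this order for strongly convex problems with independent active constraints. When the rate must be uniform over nearly parallel constraints, rotation-invariant laws need order $\varepsilon^{-1/2}$.

The lower bounds do not cover time-varying laws or laws that are not differentiable at equilibrium, and the analysis assumes noiseless sensing. Two questions remain open: whether Theorem 3 holds without rotation invariance, and whether Theorem 1(a) can be achieved with gradient evaluations in place of local minimization.
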